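\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\| #1\|}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\sto}{\mathrm{st}}
\newcommand{\ki}{\mathrm{ki}}

\title{On the Sharp Step-Size Threshold of Diagonal and Full-Matrix AdaGrad for Generalized Smooth Convex Optimization}
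\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the largest step size that guarantees convergence of the iterates of diagonal and full-matrix AdaGrad on convex $(L_0,L_1)$-smooth functions in large dimension $n$. For both methods it is $\Theta(1/(L_1\sqrt n))$. The iterates converge to a minimizer whenever $\eta L_1\sqrt n<1$. This removes the dependence on the initialization, on $L_0$ and on the damping parameter from a theorem of Besan\c con and Le, and gains a factor $\sqrt n$ for the diagonal method. Conversely, both methods can diverge on a convex $C^\infty$ function with a minimizer once $\eta L_1\sqrt n$ exceeds an absolute constant. In particular, full-matrix AdaGrad has no dimension-free safe step size, although it is rotation invariant and its steps have length at most $\eta$. The convergence proof only needs the Hessian to be bounded by an affine function of the objective. It follows that every step size works for every convex multivariate polynomial with a minimizer.
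\end{abstract}

\section{Introduction}

\paragraph{Setting.} We study the problem
\[
\underset{x\in\R^n}{\mathrm{Minimize}}\quad f(x)
\]
for a convex function $f$ that has a minimizer and whose curvature may be unbounded. The main example is $(L_0,L_1)$-smoothness, $\norm{\nabla^2f}\le L_0+L_1\norm{\nabla f}$. We ask for which step sizes $\eta$ the iterates of AdaGrad \citep{duchi,mcmahan} converge. The scalar, diagonal and full-matrix variants are called AdaNorm, AdaDiag and AdaFull.

\paragraph{Why the step-size threshold?} When $\nabla f$ is Lipschitz, all three variants converge for every $\eta$ \citep{traore,BL}. Under $(L_0,L_1)$-smoothness, the December 2026 revision of \citet{BL} shows that this remains true for AdaNorm and fails for AdaDiag, and it leaves the question open for AdaFull. For the two matrix variants, their Theorem~8 gives convergence below a threshold that tends to zero as the initial optimality gap grows.

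Two questions follow. Is there a step size that is safe for all initial points? If so, how does it depend on the dimension? Some dependence is to be expected for AdaDiag, whose steps can have length close to $\eta\sqrt n$. The steps of AdaFull have length at most $\eta$, which suggests a threshold of order $1/L_1$. We show that the two thresholds have the same order.

\paragraph{Contributions.} Table~\ref{tab} compares our results with the previous ones.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Convergence}&\multicolumn{2}{c}{Divergence}\\
&\citet{BL}&\textbf{Theorem~\ref{thm:main}}&\citet{BL}&\textbf{Theorem~\ref{thm:main}}\\
\midrule
AdaDiag&$\eta L_1\le\frac1{4n\sqrt{\mathcal L}}$&$\eta L_1<\frac1{\sqrt n}$&for some $\eta$&$\eta L_1\ge\frac{C_\star}{\sqrt n}$\\[5pt]
AdaFull&$\eta L_1\le\frac1{4\sqrt{n\mathcal L}}$&$\eta L_1<\frac1{\sqrt n}$&open&$\eta L_1\ge\frac{C_\star}{\sqrt n}$\\
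\bottomrule
\end{tabular}
\caption{Step sizes for convex $(L_0,L_1)$-smooth functions. The logarithmic factor $\mathcal L>1$ depends on $n,L_0,L_1,\delta$ and the initialization, and is unbounded. The constant $C_\star$ is absolute.}\label{tab}
\end{table}

\begin{enumerate}[leftmargin=*]
\item AdaDiag and AdaFull converge from every initial point when $\eta L_1\sqrt n<1$ (Theorem~\ref{thm:main}). The underlying bound on $\sum_k\norm{\nabla f(x_k)}^2$ holds for a larger smoothness class and without convexity (Theorem~\ref{thm:H}).
\item This threshold has the optimal order for both methods (Theorem~\ref{thm:main}). Most of our work is the multiscale construction that proves this for AdaFull (Proposition~\ref{prop:full}).
\item Every step size works on a class that contains the polynomially modifiable functions of \citet{BL} and all convex polynomials with a minimizer (Corollary~\ref{cor:any}).
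\end{enumerate}

\paragraph{Related work.} The $(L_0,L_1)$ condition is due to \citet{zhang}. \citet{faw} and \citet{wang} proved stochastic nonconvex rates for AdaNorm with $\eta=O(1/L_1)$, and the latter paper gives a nonconvex divergence example. \citet{liu} treat AdaDiag under a coordinatewise version of the condition, and \citet{crawshaw} prove stochastic nonconvex lower bounds. Our examples are deterministic and convex. Bounds on the Hessian in terms of the function value were studied by \citet{vaswani} and \citet{alimisis}.

We borrow several tools. The passage from summable squared gradients to convergent iterates is that of \citet{BL}, which extends \citet{traore}. The log-determinant bound is standard in online learning \citep{hazan}. Our interpolation lemma adapts the conjugation argument of \citet{taylor}. Our AdaDiag example uses the period-three gradient pattern with which \citet{reddi} showed that Adam can fail.

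\section{Problem formulation and tools}

\subsection{The two matrix variants of AdaGrad}
Given $x_0\in\R^n$ and $\eta,\delta>0$, write $g_k=\nabla f(x_k)$ and iterate $x_{k+1}=x_k-\eta G_k^{-1/2}g_k$, with
\begin{align}
G_k&=\delta^2I+\sum_{s=0}^k\operatorname{diag}(g_sg_s^\top),\tag{AdaDiag}\\
G_k&=\delta^2I+\sum_{s=0}^kg_sg_s^\top.\tag{AdaFull}
\end{align}
We put $G_{-1}=\delta^2I$, $S_T=\sum_{k=0}^T\norm{g_k}^2$ and $f^\star=\inf f$.

\subsection{Smoothness assumptions}
All objectives have a locally Lipschitz gradient. If $f$ is not $C^2$, then $\norm{\nabla^2f(x)}$ stands for $\limsup_{y\to x}\norm{\nabla f(y)-\nabla f(x)}/\norm{y-x}$.

\begin{definition}[\citealp{zhang,alimisis}]
Let $L_0,L_1,H_0,H_1>0$. The function $f$ is \emph{$(L_0,L_1)$-smooth} if $\norm{\nabla^2f}\le L_0+L_1\norm{\nabla f}$ on $\R^n$. It is \emph{$(H_0,H_1)$-smooth} if $f^\star>-\infty$ and $\norm{\nabla^2f}\le H_0+H_1(f-f^\star)$ on $\R^n$.
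\end{definition}

For functions bounded below, the first property implies the second \citep{alimisis}. We include a proof because the value of $H_1$ matters here; see \citet{vankov} for related inequalities.

\begin{lemma}\label{lem:LH}
If $f$ is $(L_0,L_1)$-smooth and bounded below, then for every $H_1>L_1^2$ it is $(H_0,H_1)$-smooth for some $H_0=H_0(L_0,L_1,H_1)$.
\end{lemma}
\begin{proof}
Let $\chi(r)=\int_0^r\frac{s\,ds}{L_0+L_1s}$. Follow the gradient flow $\dot x=-\nabla f(x)$ from any point, and put $r(t)=\norm{\nabla f(x(t))}$. As $f$ is bounded below, $\int r^2\,dt$ is finite, so the flow exists for all $t\ge0$ and $\liminf_{t\to\infty}r(t)=0$. Almost everywhere $|\dot r|\le(L_0+L_1r)r$, so $f(x(t))-\chi(r(t))$ is nonincreasing. Hence $\chi(\norm{\nabla f})\le f-f^\star$ everywhere. Since $\chi(r)/r\to1/L_1$ as $r\to\infty$, the function $L_0+L_1r-H_1\chi(r)$ is bounded above on $[0,\infty)$.
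\end{proof}

\begin{theorem}[{\citealp[Theorem 6 of the revised version]{BL}}]\label{thm:BL}
Let $f$ be convex with locally Lipschitz gradient and $\argmin f\ne\emptyset$. The iterates of AdaDiag or AdaFull converge to a minimizer if and only if $\sum_k\norm{g_k}^2<\infty$.
\end{theorem}

\section{The step-size threshold under $(L_0,L_1)$-smoothness}

Our main result is the following.

\begin{theorem}[Sharp threshold for AdaDiag and AdaFull]\label{thm:main}
There are absolute constants $C_\star$ and $n_0$ such that each of AdaDiag and AdaFull has the following properties.
\begin{enumerate}[leftmargin=*]
\item Let $n\ge1$ and let $f:\R^n\to\R$ be convex and $(L_0,L_1)$-smooth with $\argmin f\ne\emptyset$. If $\eta L_1\sqrt n<1$, then the iterates converge to a minimizer for every $x_0$ and every $\delta>0$.
\item Let $n\ge n_0$ and $\eta,L_1,\delta>0$ with $\eta L_1\sqrt n\ge C_\star$. There are $L_0>0$, a convex $(L_0,L_1)$-smooth $f\in C^\infty(\R^n)$ with $\argmin f\neq\emptyset$, and an initial point for which $f(x_k)\to\infty$.
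\end{enumerate}
For AdaDiag one can take $n_0=4$.
\end{theorem}

Part 2 is proved in Section~\ref{sec:lower}. Part 1 follows from Lemma~\ref{lem:LH}, with $L_1^2<H_1<1/(n\eta^2)$, and the next theorem.

\begin{theorem}[Convergence under $(H_0,H_1)$-smoothness]\label{thm:H}
Let $f$ be $(H_0,H_1)$-smooth and let $\tau:=n\eta^2H_1\le1$. Then AdaDiag and AdaFull satisfy $S_\infty<\infty$. If $\tau<1$, then
\[
\sqrt{\delta^2+S_\infty}\le\delta\left(1+\frac{f(x_0)-f^\star+H_0/H_1}{\eta\delta}\right)^{1/(1-\tau)}.
\]
If $\tau\le1$ and $f$ is convex with $\argmin f\ne\emptyset$, the iterates converge to a minimizer.
\end{theorem}
\begin{proof}
Put $F=f-f^\star+H_0/H_1>0$, so that $\norm{\nabla^2F}\le H_1F$. Write
\[
F_k=F(x_k),\quad b_k=\sqrt{\delta^2+S_k},\quad \Psi_k=g_k^\top G_k^{-1/2}g_k,\quad\Phi_k=g_k^\top G_k^{-1}g_k.
\]
We first prove the multiplicative descent inequality
\begin{equation}\label{eq:mult}
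F_{k+1}\le F_k\exp(\eta^2H_1\Phi_k/2)-\eta\Psi_k.
\end{equation}
It is trivial if $g_k=0$. Otherwise let $\varphi(s)=F(x_k+s(x_{k+1}-x_k))$ and $\omega=\eta\sqrt{H_1\Phi_k}$. Then $\varphi'$ is Lipschitz on $[0,1]$ and $\varphi''\le\omega^2\varphi$ almost everywhere. Integration by parts gives
\[
\varphi(1)=\varphi(0)\cosh\omega+\varphi'(0)\frac{\sinh\omega}{\omega}+\int_0^1\frac{\sinh(\omega(1-s))}{\omega}\,(\varphi''-\omega^2\varphi)(s)\,ds.
\]
The integral is nonpositive, $\varphi'(0)=-\eta\Psi_k\le0$, $\sinh\omega\ge\omega$ and $\cosh\omega\le e^{\omega^2/2}$. This proves \eqref{eq:mult}.

For both variants $G_k\preceq b_k^2I$, so $\Psi_k\ge\norm{g_k}^2/b_k$. Moreover, $1-s\le-\ln s$ gives
\[
\Phi_k=\operatorname{tr}(I-G_k^{-1}G_{k-1})\le\ln\det G_k-\ln\det G_{k-1}.
\]
Therefore $E_k:=\exp\big(\frac12\eta^2H_1\sum_{s\le k}\Phi_s\big)\le(b_k/\delta)^\tau$. Divide \eqref{eq:mult} by $E_k$ and telescope:
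\begin{equation}\label{eq:tele}
\eta\sum_{k=0}^T\frac{\norm{g_k}^2}{b_k}\Big(\frac\delta{b_k}\Big)^\tau\le\eta\sum_{k=0}^T\frac{\Psi_k}{E_k}\le F_0.
\end{equation}
Let $\beta=b_T/\delta\ge1$. The left side is at least $\eta\beta^{-\tau}S_T/b_T\ge\eta\delta\beta^{-\tau}(\beta-1)$. Thus $\beta^{1-\tau}\le1+F_0/(\eta\delta)$, which settles the case $\tau<1$.

If $\tau=1$, then \eqref{eq:tele} shows that $\sum_k\norm{g_k}^2/b_k^2$ converges. Its tail after index $s$ is at least $1-b_s^2/b_T^2$ for every $T>s$, so $b_T$ is bounded. The last assertion follows from Theorem~\ref{thm:BL}.
\end{proof}

\begin{remark}
The additive descent inequality used by \citet{BL} leads to a comparison of $b_T$ with $b_T\sqrt{\ln b_T}$, which is useful only on a bounded range of $b_T$. This is the source of the dependence on $x_0$. Inequality \eqref{eq:mult} compares $b_T$ with $b_T^\tau$ instead.
\end{remark}

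\section{Convergence with arbitrary step sizes}

Since $H_0$ plays no role in the step-size condition of Theorem~\ref{thm:H}, we are led to the following class.

\begin{definition}\label{def:negl}
A function has \emph{negligible curvature} if for every $H_1>0$ it is $(H_0,H_1)$-smooth for some $H_0$.
\end{definition}

\begin{example}
Suppose that $f$ is bounded below and $(L_0(\ell),\ell)$-smooth for arbitrarily small $\ell$. By Lemma~\ref{lem:LH}, it has negligible curvature. The polynomially modifiable class of \citet{BL} requires in addition that $L_0(\ell)$ be polynomial in $1/\ell$.
\end{example}

\begin{example}
Every convex polynomial $f:\R^n\to\R$ that is bounded below has negligible curvature. We use the inequality of \citet{wilhelmsen}: a polynomial $Q$ of degree at most $m$ satisfies $\max_{\mathcal K}\norm{\nabla Q}\le(4m^2/w)\max_{\mathcal K}|Q|$ on a convex body $\mathcal K$ of minimal width $w$. Take for $\mathcal K$ the convex hull of $x$ and the closed ball $B(0,r)$, so that $w\ge2r$. Let $M_r=\max_{B(0,r)}(f-f^\star)$. By convexity, $0\le f-f^\star\le f(x)-f^\star+M_r$ on $\mathcal K$. Apply the inequality to $f-f^\star$ and then to its directional derivatives, with $m=\deg f$:
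\[
\norm{\nabla^2f(x)}\le(2m^2/r)^2\,(f(x)-f^\star+M_r).
\]
The radius $r$ is arbitrary.
\end{example}

Taking $H_1=1/(n\eta^2)$ in Theorem~\ref{thm:H} gives the next result.

\begin{corollary}\label{cor:any}
If $f$ is convex, has negligible curvature and has a minimizer, then AdaDiag and AdaFull converge to a minimizer for all $\eta,\delta>0$ and all $x_0$.
\end{corollary}

\section{Counterexamples above the threshold}\label{sec:lower}

We first prescribe the gradients, then compute the iterates they produce, and finally fit a convex function to these data. To avoid a start-up phase, time runs over $\Z$. For a family of triples $(x_i,g_i,f_i)$, define the \emph{gaps}
\[
B_{jk}=f_j-f_k-\ip{g_k}{x_j-x_k}.
\]

\begin{definition}[Escape orbit]
Let $N\ge1$ and $K\ge2$. A sequence $(x_k,g_k,f_k)_{k\in\Z}$ in $\R^d\times\R^d\times\R$ is an \emph{$(N,K)$-escape orbit} if the following hold for some unit vector $e$ and for $\lambda_k=\exp(\gamma k/N)$ with some $\gamma\in[1,K]$.
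\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $K^{-1}\sqrt N\lambda_k\le\ip e{g_k}\le\norm{g_k}\le K\sqrt N\lambda_k$ and $K^{-1}N\lambda_k\le f_k\le KN\lambda_k$.
\item $\sum_{j\le k}g_jg_j^\top\succ0$ and $x_{k+1}=x_k-G_k^{-1/2}g_k$, where $G_k$ is this sum (for AdaFull) or its diagonal (for AdaDiag).
\item $\norm{g_j-g_k}^2\le K\max(\lambda_j,\lambda_k)^2\min(|j-k|,N)$.
\item $B_{jk}\ge K^{-1}\lambda_k(k-j)$ if $j<k$, and $B_{jk}\ge K^{-1}\lambda_j\min(j-k,N)$ if $j>k$.
\end{enumerate}
\end{definition}

\begin{proposition}[From orbits to functions]\label{prop:real}
Suppose that AdaDiag or AdaFull has an $(N,K)$-escape orbit in $\R^d$. Then there are a convex $f\in C^\infty(\R^{d+1})$ with a minimizer, a number $\delta>0$ and an initial point for which the same method with $\eta=1$ has $f(x_k)\to\infty$. The function $f$ is $(L_0,C_K/\sqrt N)$-smooth for some $L_0$, where $C_K$ depends only on $K$.
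\end{proposition}

The proof is in Appendix~\ref{app:real}. That AdaDiag can diverge was shown by \citet[Theorem 10 of the revised version]{BL}. The following short example keeps our argument self-contained.

\begin{proposition}\label{prop:diag}
AdaDiag has a $(1,K)$-escape orbit in $\R^3$ for some $K$.
\end{proposition}
\begin{proof}
Index the basis vectors $e_k$ modulo $3$. Put $\xi_k=4e_k-(1,1,1)$, $g_k=\Lambda^k\xi_k$, $f_k=\Lambda^k/8$ and $\lambda_k=\Lambda^k$, and define $x_k$ by (E2). The three vectors $\xi_k$ are independent and have coordinate sum $1$, so (E1)--(E3) hold for a suitable $K=K(\Lambda)$.

As $\Lambda\to\infty$, the step $x_{i+1}-x_i$ tends to $-\operatorname{sign}\xi_i$, uniformly in $i$. For large $\Lambda$, the number $\ip{\xi_k}{x_{i+1}-x_i}$ is thus within $1/12$ of $-5$ if $i\equiv k \pmod 3$, and within $1/12$ of $3$ otherwise. Let $t=|j-k|$. If $j<k$, then $\ip{\xi_k}{x_k-x_j}\ge3t-8\lfloor t/3\rfloor-t/12\ge t/4$, so $B_{jk}\ge\Lambda^kt/8$. If $j>k$, then $B_{jk}\ge\Lambda^j/8-\Lambda^k(1/8+4t)\ge\Lambda^j/16$ for large $\Lambda$.
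\end{proof}

For AdaDiag, copying coordinates will supply the factor $\sqrt n$. Copying gains nothing for AdaFull, by rotation invariance, and a different construction is needed.

\begin{proposition}\label{prop:full}
There are absolute constants $K$ and $i_0$ such that, for every $N=2^{16i}$ with integer $i\ge i_0$, AdaFull has an $(N,K)$-escape orbit in dimension at most $3N+2$.
\end{proposition}

The full proof is in Appendix~\ref{app:full}; here is the idea. Condition (E4) asks that the current gradient have a positive inner product with the displacement over the last $t$ steps, growing linearly in $t$. Three groups of coordinates provide this on three ranges of $t$.
\begin{enumerate}[leftmargin=*]
\item \emph{Kick coordinates} handle bounded $t$. A gradient $-p$ followed by $+p$ moves a coordinate forward by about $1-1/\sqrt2$. It then carries a small positive gradient.
\item \emph{Storage coordinates} handle $t$ up to order $N$. They are advanced by small gradients of mean zero and geometrically growing size, and later carry a positive gradient. There is one family per time scale, and the sizes of the families form a geometric series.
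\item Two \emph{drift coordinates} handle larger $t$. They carry a slowly varying gradient of relative size $\sqrt N$ and move uphill on average.
\end{enumerate}
The sign patterns of the three groups are orthogonal, which lets us control the off-diagonal part of $G_k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
We first find, for $\eta=1$ and some $\delta_0>0$, a divergent example on $\R^n$ that is $(L_0,C_\star/\sqrt n)$-smooth. Unused coordinates can be added without changing a run.

For AdaDiag, Propositions~\ref{prop:real} and~\ref{prop:diag} give an $(L_0,C)$-smooth example $f$ on $\R^4$. Let $m=\lfloor n/4\rfloor\ge n/8$ and $\tilde f(x^1,\dots,x^m)=mf(\frac1m\sum_ix^i)$. Its gradient consists of $m$ copies of $\nabla f$, and $\norm{\nabla^2\tilde f}=\norm{\nabla^2f}$. So $\tilde f$ is $(L_0,C/\sqrt m)$-smooth. Started from $m$ copies of the initial point, AdaDiag performs $m$ copies of the divergent run.

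For AdaFull, take the largest $N=2^{16i}$ with $3N+3\le n$. If $n\ge n_0$, then $i\ge i_0$ and $N\ge2^{-18}n$. Apply Propositions~\ref{prop:real} and~\ref{prop:full}.

Finally, replace the example $f$ by $(\eta\delta/\delta_0)f(\cdot/\eta)$. With parameters $(\eta,\delta)$, the iterates become $\eta x_k$. The second smoothness constant becomes $C_\star/(\eta\sqrt n)\le L_1$.
\end{proof}

By Lemma~\ref{lem:LH}, the same examples show that the condition $n\eta^2H_1\le1$ in Theorem~\ref{thm:H} is also optimal up to an absolute constant.

\section{Conclusion}
In large dimension, the step sizes for which AdaDiag or AdaFull converges on all convex $(L_0,L_1)$-smooth problems, whatever $L_0$, $\delta$ and $x_0$, end at order $1/(L_1\sqrt n)$. The constants $C_\star$ and $n_0$ that our construction gives for AdaFull are very large, and we have not tried to reduce them. We do not determine the best constant or the behavior in small dimension. The value of $L_0$ in our examples depends on $n$, $\eta$ and $\delta$, so larger steps may be safe when $\delta$ is tuned to the instance.

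\appendix

\section{From escape orbits to convex functions}\label{app:real}

Fix a unit vector $e$. For $M\ge0$ put $\sigma(g)=M+\ip eg$. When $\sigma(g),\sigma(g')>0$, define
\[
I_M(g,g')=\norm{g-g'}^2\int_0^1\frac{(1-s)\,ds}{(1-s)\sigma(g')+s\sigma(g)}.
\]
This quantity decreases to $0$ as $M\to\infty$. Dropping either the term $s\sigma(g)$ or the factor $1-s$ in the numerator gives
\begin{equation}\label{eq:I}
I_M(g,g')\le\norm{g-g'}^2\min\left\{\frac1{\sigma(g')},\ \frac{1+\ln_+(\sigma(g)/\sigma(g'))}{\sigma(g)}\right\}.
\end{equation}

\begin{lemma}[Convex $(L_0,L_1)$-smooth interpolation]\label{lem:interp}
Let $L,r,M>0$ and $\rho\ge1$. Suppose that a family $(x_i,g_i,f_i)$ satisfies $\inf_i\sigma(g_i)>0$, $\norm{g_i+Me}\le\rho\,\sigma(g_i)$ and
\[
B_{jk}\ge\frac{10\rho^4}{L}I_M(g_k,g_j)+r\norm{g_k-g_j}\qquad\text{for all }j,k.
\]
Then some convex $(LM,L)$-smooth $C^\infty$ function $f$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.
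\end{lemma}
\begin{proof}
Add the linear function $M\ip e\cdot$ to the data. The gaps do not change. It is then enough to treat $M=0$ and to find an interpolant with $\norm{\nabla^2f}\le L\ip e{\nabla f}$.

Let $\mathcal K$ be the closed convex hull of the $g_i$. On $\mathcal K$, the function $\sigma$ is bounded away from zero and $\norm g\le\rho\sigma(g)$. The function $\Omega(g)=\sigma(g)\ln\sigma(g)+\norm g^2/(2\sigma(g))$ satisfies
\[
\sigma(g)\,v^\top\nabla^2\Omega(g)v=\ip ev^2+\Big\|v-\frac{\ip ev}{\sigma(g)}g\Big\|^2\in\Big[\frac{\norm v^2}{2\rho^2},\ 5\rho^2\norm v^2\Big]\qquad(g\in\mathcal K).
\]
Hence its Bregman divergence $D(g,g')=\Omega(g)-\Omega(g')-\ip{\nabla\Omega(g')}{g-g'}$ lies between $0$ and $5\rho^2I_0(g,g')$. Put $\beta=2\rho^2/L$ and
\[
F(g)=\sup_j\big\{\ip g{x_j}-f_j+r\norm{g-g_j}+\beta D(g,g_j)\big\}\quad(g\in\mathcal K),
\]
with $F=+\infty$ outside $\mathcal K$. By hypothesis, the supremum at $g=g_k$ is attained by $j=k$. Thus $F(g_k)=\ip{g_k}{x_k}-f_k$ and $\partial F(g_k)\supseteq B(x_k,r)$. So the conjugate $F^*$ equals $f_k+\ip{g_k}{\cdot-x_k}$ on $B(x_k,r)$.

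The function $F$ is closed, proper and superlinear, and $F-\beta\Omega$ is convex on $\mathcal K$. Therefore $F^*$ is finite and $C^1$, with gradients in $\mathcal K$. For $g=\nabla F^*(x)$ and $g'=\nabla F^*(x')$, monotonicity of $\partial(F-\beta\Omega)$ gives
\[
\ip{x-x'}{g-g'}\ge\beta\ip{\nabla\Omega(g)-\nabla\Omega(g')}{g-g'}\ge\frac{\norm{g-g'}^2}{L\max(\sigma(g),\sigma(g'))}.
\]
So $\nabla F^*$ is locally Lipschitz, and $0\preceq\nabla^2F^*\preceq L\ip e{\nabla F^*}I$ almost everywhere. Convolve $F^*$ with an even $C^\infty$ probability density supported in $B(0,r/2)$. This preserves these linear inequalities, as well as the values and gradients at the $x_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Embed the part $k\ge0$ of the orbit in $\R^d\times\{0\}$. We add finitely many triples that reproduce the effect of the infinite past and provide a minimizer.

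\emph{Step 1: the additional triples.} Let $Z=\sum_{k<0}g_kg_k^\top$ and choose $\delta>0$ with $\delta^2I\prec Z$. Fix $\beta_1>\dots>\beta_{d+1}>0$. Let $U$ be a $d\times(d+1)$ matrix whose rows are orthonormal and orthogonal to $(\beta_l)_l$. The columns $v_l$ of $(Z-\delta^2I)^{1/2}U$ satisfy
\[
\sum_lv_lv_l^\top=Z-\delta^2I,\qquad\sum_l\beta_lv_l=0.
\]
For large $R$, give the method the gradients $\hat g_l=(v_l,-R\beta_l)$, $l=1,\dots,d+1$. Let $\hat x_l$ be the points at which they are received, translated so that the next iterate is $(x_0,0)$. The matrix $\delta^2I+\sum_l\hat g_l\hat g_l^\top$ is block diagonal with first block $Z$. If the subsequent gradients are $(g_k,0)$, the subsequent iterates are therefore $(x_k,0)$.

The steps have bounded length, so the $\hat x_l$ stay bounded as $R\to\infty$. After $l$ gradients, $G^{1/2}/R$ tends to $(\beta_1^2+\dots+\beta_l^2)^{1/2}e_{d+1}e_{d+1}^\top$. So the last coordinate of the $l$th step tends to $\beta_l(\beta_1^2+\dots+\beta_l^2)^{-1/2}>0$. The last coordinates of the $\hat x_l$ thus have limits $\tau_1<\dots<\tau_{d+1}<0$. Choose a strictly convex $C^1$ function $\psi$ with $\psi(0)=\psi'(0)=0$ and $\psi'(\tau_l)=-\beta_l$. We add the triples $(\hat x_l,\hat g_l,R\psi(\tau_l))$, indexed by $\hat l$.

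We also add $((x_{k_*},0),0,f_{k_*})$, indexed by $*$, where $k_*<0$ is chosen so that $f_{k_*}<\inf_{k\ge0}f_k$.

\emph{Step 2: all gaps between distinct indices are positive.} In this step $c,C>0$ may depend on the orbit but not on $R$ or $k$. For large $R$, $l\neq l'$ and $k\ge0$, strict convexity of $\psi$ and $\norm{x_k}\le C(1+k)$ give
\[
B_{\hat l\hat l'},\ B_{*\hat l},\ B_{\hat l*}\ge cR,\qquad B_{k\hat l}\ge cR+f_k-C(1+k).
\]
Comparing $\hat x_l$ with $(x_{-1},0)$ and using (E4) for the pair $(-1,k)$ gives
\[
B_{\hat lk}\ge cR+\lambda_k\big((k+1)/K-C\big).
\]
Also $B_{*k}=B_{k_*k}>0$ and $B_{k*}=f_k-f_{k_*}>0$. Fix $R$ so large that all these gaps are positive. For each additional index $i$ and all large $k$, we then have
\begin{equation}\label{eq:extra}
B_{ki}\ge N\lambda_k/(2K),\qquad B_{ik}\ge k\lambda_k/(2K).
\end{equation}

\emph{Step 3: interpolation.} We claim that, for large $M$ and all pairs of indices,
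\begin{equation}\label{eq:IB}
I_M(g_k,g_j)\le C'_KB_{jk}/\sqrt N,
\end{equation}
where $C'_K$ depends only on $K$. Consider first orbit indices, with $t=|j-k|$. By \eqref{eq:I}, (E1) and (E3),
\[
I_0(g_k,g_j)\le\frac{K^2\min(t,N)}{\sqrt N}\times
\begin{cases}\lambda_j,&j>k,\\ \lambda_k(1+2\ln K+Kt/N),&j<k.\end{cases}
\]
So \eqref{eq:IB} follows from (E4). Next fix $M_0$ such that $\sigma\ge1$ on the additional gradients. For an additional index $i$ and large $k$, \eqref{eq:I} gives $I_{M_0}(g_i,g_k)=O_K(\sqrt N\lambda_k)$ and $I_{M_0}(g_k,g_i)=O_K(k\lambda_k/\sqrt N)$. By \eqref{eq:extra}, these pairs satisfy \eqref{eq:IB} for all $M\ge M_0$. Finitely many pairs remain. Their gaps are positive, so they satisfy \eqref{eq:IB} once $M$ is large.

Take $\rho=K^2$. The condition $\norm{g_i+Me}\le\rho\sigma(g_i)$ holds on the orbit by (E1), and on the additional gradients for large $M$. By (E1), (E4), \eqref{eq:extra} and positivity, there is $r>0$ with $B_{jk}\ge2r\norm{g_j-g_k}$ for all pairs. Lemma~\ref{lem:interp} now applies with $L=20\rho^4C'_K/\sqrt N$. The resulting function has zero gradient at $(x_{k_*},0)$, and the run from $\hat x_1$ takes the values $f_k\to\infty$.
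\end{proof}

\section{Matrix estimates}

For $A\succ0$ write $|v|=\ip v{A^{-1}v}^{1/2}$. We use the following standard facts, where $e$ is a unit vector.
\begin{itemize}[leftmargin=*]
\item $|\ip v{A^{-1}w}|\le|v|\,|w|$, $\ |v|^2\le\norm v\,\norm{A^{-1}v}$, and $\ip e{A^{-1}e}\ge\ip e{A^2e}^{-1/2}$.
\item If $A^2\succeq\sum_jv_jv_j^\top$, then $\norm{A^{-1}\sum_j\alpha_jv_j}^2\le\sum_j\alpha_j^2$. In particular, $A^2\succeq h^2ee^\top$ implies $\norm{A^{-1}e}\le1/h$ and $|e|^2\le1/h$.
\item The square root is operator monotone, and $\norm{X^{1/2}-Y^{1/2}}\le\norm{X-Y}^{1/2}$ for $X,Y\succeq0$ \citep[Chapters V and X]{bhatia}.
\end{itemize}

\begin{lemma}[Approximate eigenvectors]\label{lem:eig}
Suppose that $A^2z=h^2z+r$ with $h>0$. If $\norm u\le1$ and $e$ is a unit vector orthogonal to $z$, then
\begin{align}
|h\ip zu-\ip z{Au}|&\le\min\{\norm{A^{-1}r},\ |r|/\sqrt h\},\label{eq:eig1}\\
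h^2|\ip e{A^{-1}z}|&\le\min\{\norm{A^{-1}r},\ |e|\,|r|\}.\label{eq:eig2}
\end{align}
\end{lemma}
\begin{proof}
We have $Az=hz+\tilde r$ with $\tilde r=(A+hI)^{-1}r$. The matrix $(A+hI)^2$ dominates both $A^2$ and $hA$, which bounds $\norm{\tilde r}$ and gives \eqref{eq:eig1}. Next, $h\ip e{A^{-1}z}=-\ip e{A^{-1}\tilde r}$, while $\norm{A^{-1}\tilde r}\le\norm{A^{-1}r}/h$ and $|\tilde r|\le|r|/h$.
\end{proof}

\begin{lemma}[Motion in one direction]\label{lem:l2}
If $G_{k_0-1}\succ0$ and $G_k=G_{k-1}+g_kg_k^\top$ for $k_0\le k\le k_1$, then
\[
\sum_{k=k_0}^{k_1}\ip e{G_k^{-1/2}g_k}^2\le2\alpha\beta,\qquad\text{where }\alpha=\norm{G_{k_0-1}^{-1/2}e},\quad\beta=\norm{G_{k_1}^{1/2}e}.
\]
\end{lemma}
\begin{proof}
Let $R_k=(G_k+s^2I)^{-1}$, so that $G_k^{-1/2}=\frac2\pi\int_0^\infty R_k\,ds$. The Sherman--Morrison formula gives $R_kg_kg_k^\top R_k\preceq R_{k-1}-R_k$. Hence
\[
\sum_k\ip e{R_kg_k}^2\le\ip e{(R_{k_0-1}-R_{k_1})e}\le\min(\alpha^2,\beta^2/s^4).
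\]
The last bound uses $R_{k_0-1}\preceq s^{-2}I$ and $R_{k_1}\succeq s^{-2}I-s^{-4}G_{k_1}$. By Minkowski's inequality, the square root of the sum in the statement is at most $\frac2\pi\int_0^\infty\min(\alpha,\beta/s^2)\,ds=\frac4\pi\sqrt{\alpha\beta}$.
\end{proof}

\section{The escape orbit of AdaFull}\label{app:full}

This appendix proves Proposition~\ref{prop:full}. Throughout, $\Lambda=\exp(100)$.

\subsection{A planar profile that drifts uphill}

For a bounded $2$-periodic function $\zeta:\R\to\R^2$, define
\[
\Sigma(t)=\int_{-\infty}^t\Lambda^{2(s-t)}\zeta(s)\zeta(s)^\top ds,\qquad y(t)=\Sigma(t)^{-1/2}\zeta(t),\qquad V=-\frac12\int_0^2y(t)\,dt.
\]
Thus $V$ is the mean velocity of a continuous-time AdaFull driven by the gradient $\Lambda^t\zeta(t)$.

\begin{lemma}\label{lem:profile}
There is a Lipschitz $2$-periodic $\zeta$ such that $\Sigma(t)$ is uniformly positive definite, $\inf(\zeta_1+\zeta_2)>0$, and $V$ is a positive multiple of $(1,1)$.
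\end{lemma}
\begin{proof}
Let $J$ exchange the two coordinates and let $\epsilon(t)=\frac12\exp(100(t-1))$. Define $g=e_1$ on $[0,\frac12)$, $g=e_1-\epsilon e_2$ on $[\frac12,1)$, and $g(t+1)=\Lambda Jg(t)$. Put $\zeta(t)=\Lambda^{-t}g(t)$. Then $\zeta(t+1)=J\zeta(t)$ and $\zeta_1+\zeta_2\ge1/(2\Lambda)$. The matrix $\Sigma$ is continuous, periodic and positive definite. By symmetry, $V=-\frac12\int_0^1(y_1+y_2)\,dt\cdot(1,1)$.

We have $y=\Gamma^{-1/2}g$ with $\Gamma(t)=\int_{-\infty}^tgg^\top$. On $(0,\frac12)$, $\Gamma\succeq te_1e_1^\top$, so $y_1+y_2\le\sqrt{2/t}$. On $[\frac12,1)$,
\[
\norm{\Gamma^{-1/2}e_1}\le\sqrt2,\qquad\Gamma_{22}\le2\Lambda^{-2}+\epsilon^2/200\le\epsilon^2/100.
\]
There $y_1\le\sqrt2\norm g\le2$ and $y_2\le\sqrt2-\epsilon/\sqrt{\Gamma_{22}}\le\sqrt2-10$. Hence
\[
\int_0^1(y_1+y_2)\,dt\le2+\tfrac12(\sqrt2-8)<0.
\]
Now replace $\zeta$ by its moving average over a short interval. This makes it Lipschitz and preserves the symmetry and the bound on $\zeta_1+\zeta_2$. As the interval shrinks, $\zeta$ converges in $L^2[0,2]$ and $\Sigma$ converges uniformly, so the strict inequality persists.
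\end{proof}

\subsection{Definition of the gradients}

\paragraph{Parameters.} Fix $\zeta$ from Lemma~\ref{lem:profile}. A number $\theta>0$, depending only on $\zeta$, is specified in Section~\ref{sec:end}. The remaining parameters are chosen in this order:
\[
q_0\text{ a large power of }2,\qquad a=64q_0^{16},\qquad p\ge a^2\text{ large},\qquad N=q_1^{16},\ \ q_1\text{ a large power of }2.
\]
The symbols $c$, $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve positive constants depending only on $\zeta$ and $\theta$. The symbol $o(1)$ refers to $N\to\infty$ with the other parameters fixed, uniformly in the time indices.

Step $k$ belongs to the \emph{pair} $m=\lfloor k/2\rfloor$ and to the \emph{block} $b=\lfloor k/4\rfloor$. Its scale is $\mu_k=\Lambda^{b/N}$. We identify coordinates with vectors of an orthonormal basis.

\paragraph{Drift coordinates.} There are two of them, and $\Pi$ is the projection onto their span. Put $w_b^\dr=\theta\sqrt N\,\zeta(b/N)$.

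\paragraph{Kick coordinates.} These are $z_m$, with $m$ read modulo $2N$. Put $w_b^\ki=a(z_{2b-1}+z_{2b})$.

\paragraph{Storage coordinates.} The \emph{levels} are $q=q_0,2q_0,4q_0,\dots,q_1$. At level $q$ write $P=q^{16}\le N$. This level has coordinates $e_{q,\ell}$, with $\ell\in\Z$ read modulo $N/q$. For $\ell\in\Z$, the \emph{window} $(q,\ell)$ consists of the blocks $\ell P\le b<(\ell+1)P$. Its \emph{slots} are its $q^{15}$ blocks with $b\equiv q/2\pmod q$. No block is a slot of two levels. If $b$ is the $i$th slot of window $(q,\ell)$, put
\[
c_b=\epsilon_ie_{q,\ell},\qquad\epsilon_i=q^{-1}4^{-\max(R-i,0)},\qquad R=q^{15}-q^{14}.
\]
If $b$ is not a slot, put $c_b=0$. So the amplitude is multiplied by $4$ from one slot to the next up to slot $R$, and equals $1/q$ on the last $q^{14}$ slots. Finally put
\[
w_b^\sto=\sum_q\sum_{\ell\in\Z}q\,\big(1-|b/P-\ell-3|\big)_+\,e_{q,\ell}.
\]
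Call $(q,\ell)$ \emph{active} at $b$ if its weight here is nonzero, that is, if $(\ell+2)P<b<(\ell+4)P$. At each level at most two indices are active, and their weights sum to $q$.

\paragraph{The gradients.} The dimension is $2+2N+\sum_qN/q\le3N+2$. Define
\[
w_b=w_b^\dr+w_b^\ki+w_b^\sto,\qquad v_k=w_b-(-1)^mc_b,\qquad\xi_k=v_k-(-1)^kp\,z_m,\qquad g_k=\mu_k\xi_k.
\]
Let $G_k=\sum_{j\le k}g_jg_j^\top$ and $A_k=G_k^{1/2}/\mu_k$. These matrices are invertible by the proof of Lemma~\ref{lem:drift} below. Put $u_k=A_k^{-1}\xi_k$, $x_0=0$ and $x_{k+1}=x_k-u_k$. Then $\norm{u_k}\le1$. We write $|v|_k=\ip v{A_k^{-1}v}^{1/2}$.

The sign patterns are orthogonal on each block, so
\begin{equation}\label{eq:block}
\sum_{k=4b}^{4b+3}\xi_k\xi_k^\top=4w_bw_b^\top+\Big(4c_bc_b^\top+2p^2z_{2b}z_{2b}^\top+2p^2z_{2b+1}z_{2b+1}^\top\Big).
\end{equation}
The bracket is diagonal. Every kick coordinate $z$ occurs in it within any $N$ consecutive blocks. Hence $A_k^2\succeq cp^2zz^\top$, and
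\begin{equation}\label{eq:ridgez}
\norm{A_k^{-1}z}\lesssim p^{-1},\qquad|z|_k\lesssim p^{-1/2}.
\end{equation}
Likewise, for $e=e_{q,\ell}$ the last $q^{14}$ slots of window $(q,\ell)$ give $A_k^2\succeq cq^{12}ee^\top$ when $4(\ell+1)P-1\le k\le4(\ell+6)P$. For these $k$,
\begin{equation}\label{eq:ridgee}
\norm{A_k^{-1}e}\lesssim q^{-6},\qquad|e|_k\lesssim q^{-3}.
\end{equation}

\subsection{Dynamics of the drift coordinates}

\begin{lemma}\label{lem:drift}
For large $N$ we have $G_k\succ0$ and
\begin{gather}
\sqrt N\,\Pi u_k=\tfrac12y\big(k/(4N)\big)+o(1),\label{eq:drift}\\
\norm{A_k^{-1}w_b}\lesssim q_0^{-5}+a/p+o(1),\qquad\norm{A_k^{-1}v_k}\lesssim1,\qquad|v_k|_k\lesssim1.\label{eq:slow}
\end{gather}
\end{lemma}
\begin{proof}
Write $A=A_k$ and $\Pi'=I-\Pi$. Summing \eqref{eq:block} over the blocks before $b$, with their scales, gives $A^2\succeq W+D$. Here $W$ collects the terms $ww^\top$ and $D$ the diagonal terms. The matrix $D$ vanishes on the range of $\Pi$ and is positive definite on the range of $\Pi'$. By Riemann sums, both $\Pi W\Pi$ and $\Pi A^2\Pi$ equal
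\begin{equation}\label{eq:riemann}
4\theta^2N^2\big(\Sigma(k/(4N))+o(1)\big)
\end{equation}
on the range of $\Pi$.

Relative to its own scale, one use of a storage coordinate $e$ of level $q$ contributes $O(q^{18})$ to $(A^2)_{ee}$. It has contributed at least $cq^{12}$ to $D_{ee}$ before it contributes to $W_{ee}$. Successive uses differ in scale by a factor of at least $\Lambda$. Thus $(A^2)_{ee}\lesssim q^{18}$ and $W_{ee}\lesssim q^6D_{ee}$. In the same way $(A^2)_{zz}\lesssim p^2$ and $W_{zz}\lesssim D_{zz}$ for kick coordinates. Each $\xi_j$ and each $w_{b'}$ has $O(\ln N)$ nonzero coordinates. By Cauchy--Schwarz, for large $N$,
\[
\Pi'W\Pi'\preceq Cq_1^6(\ln N)D,\qquad\norm{A\Pi'}\lesssim q_1^9\sqrt{\ln N}.
\]
For any vector $v$, it follows that
\[
N\norm{\Pi v}\lesssim\norm{W^{1/2}\Pi v}\le\norm{W^{1/2}v}+\norm{W^{1/2}\Pi'v}\lesssim q_1^3\sqrt{\ln N}\,\norm{Av}.
\]
Together with $A^2\succeq D$, this shows that $A$ is invertible and that $\norm{\Pi A^{-1}}\lesssim q_1^3\sqrt{\ln N}/N$.

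Let $\bar A=(\Pi A^2\Pi)^{1/2}$, with pseudoinverse $\bar A^+$ of norm $O(1/N)$. We have $\norm{A\Pi}\lesssim N$, so $\norm{A-\bar A}^2\le\norm{A^2-\bar A^2}\lesssim Nq_1^9\sqrt{\ln N}$. Since $N=q_1^{16}$,
\[
\norm{\Pi A^{-1}\Pi-\bar A^+}=\norm{\Pi A^{-1}(\bar A-A)\bar A^+}\lesssim\frac{q_1^{-1/2}(\ln N)^{3/4}}N=o(1/N).
\]
Also $\norm{\Pi'\xi_k}\lesssim p+q_1$, so $\norm{\Pi A^{-1}\Pi'\xi_k}=o(N^{-1/2})$. With \eqref{eq:riemann}, this proves \eqref{eq:drift}.

The same estimates give $|w_b^\dr|_k\lesssim1$ and $\norm{A^{-1}w_b^\dr}=o(1)$. Adding the other parts of $w_b$ by \eqref{eq:ridgez} and \eqref{eq:ridgee} gives the first bound in \eqref{eq:slow}, and $|w_b|_k\lesssim1+ap^{-1/2}+\sum_qq^{-2}\lesssim1$. Finally,
\[
\norm{A^{-1}c_b}\le\norm{u_k}+\norm{A^{-1}w_b}+p\norm{A^{-1}z_m}\lesssim1.
\]
As $\norm{c_b}\le1$, we also get $|c_b|_k\lesssim1$.
\end{proof}

\subsection{Dynamics of the kick coordinates}

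Call step $k$ \emph{idle} for a kick coordinate $z$ if $z\ne z_m$ and $\ip{v_k}z=0$. Modulo $4N$, the steps that are not idle for $z_{m'}$ lie in $\{2m',\dots,2m'+5\}$.

\begin{lemma}\label{lem:kick}
For large $p$, and then large $N$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $z\ne z_m$ is a kick coordinate, then $|\ip z{u_k}|\lesssim p^{-1/2}$. If $k$ is idle for $z$, then $|\ip z{u_k}|\lesssim ap^{-3/2}$.
\item The coordinate $z_m$ increases by at least $1-10^{-5}$ at step $2m$. It decreases by an amount in $[0.70,0.71]$ at step $2m+1$.
\item Let $e$ be a storage coordinate. Then $|\ip e{u_k}|\lesssim|e|_k$. For even $k$, $|\ip e{u_k}|\le0.01$. For odd $k$, $\ip e{u_k}=\ip e{A_k^{-1}v_k}+O(a/p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cross terms between $v_j$ and the kick cancel in each complete pair. So every kick coordinate $z$ satisfies $A_k^2z=h^2z+r_0+r_1$, where
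\[
h^2=p^2\sum_{j\le k:\ z_{\lfloor j/2\rfloor}=z}\frac{\mu_j^2}{\mu_k^2}\asymp p^2,\qquad r_0=\sum_{j\le k}\frac{\mu_j^2}{\mu_k^2}\ip{v_j}z\,v_j.
\]
Here $r_1=0$ for odd $k$, and $r_1=-p(\ip{z_m}z\,v_k+\ip{v_k}z\,z_m)$ for even $k$.

For $j\le k$ we have $G_j\preceq G_k$, so \eqref{eq:slow} gives $\norm{A_k^{-1}v_j}\lesssim\mu_k/\mu_j$ and $|v_j|_k\lesssim(\mu_k/\mu_j)^{1/2}$. The coefficient $\ip{v_j}z$ equals $a$ on one block in every $N$ and vanishes otherwise. Summing geometric series gives $\norm{A_k^{-1}r_0}+|r_0|_k\lesssim a$. Moreover $|r_1|_k\lesssim p+a\sqrt p\lesssim p$, and $r_1=0$ at idle steps.

By \eqref{eq:eig1}, $\ip z{u_k}=\ip z{\xi_k}/h+O(p^{-1/2})$, and the error is $O(ap^{-3/2})$ at idle steps. This gives (a). For $z=z_m$, we have $h^2=p^2(1+\nu)$ at step $2m$ and $h^2=p^2(2+\nu)$ at step $2m+1$, where $\nu=2/(\Lambda^2-1)$. This gives (b).

By \eqref{eq:eig2}, $p|\ip e{A_k^{-1}z_m}|$ is $O(|e|_k)$ for all $k$ and $O(a/p)$ for odd $k$. Together with $|v_k|_k\lesssim1$, this proves the first and last claims of (c). The middle claim follows from (b) and $\norm{u_k}\le1$.
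\end{proof}

Put $\omega_k=2a$ for odd $k$ and $\omega_k=0$ for even $k$. From now on $j\ne k$ and $t=|j-k|$, and $b,m$ are the block and the pair of $k$.

\begin{lemma}[Short lags]\label{lem:short}
The quantity $T^\ki=\ip{w_b^\ki-(-1)^kp\,z_m}{x_k-x_j}+\omega_j\mu_j/\mu_k-\omega_k$ satisfies
\[
T^\ki\ge\frac a4\,\one_{\{t\le N\}}-C\Big(\frac a{\sqrt p}+\frac pN\Big)t.
\]
\end{lemma}
\begin{proof}
At most three kick coordinates are involved. By Lemma~\ref{lem:kick}(a), their idle steps contribute $O(ap^{-1/2}t)$, and we disregard these steps. If $t>N$, there are $O(t/N)$ other steps, each contributing $O(p)$, and the claim follows. Let $t\le N$. Then only the use of each coordinate nearest to $k$ matters.

Suppose that $k$ is odd or $j>k$. By Lemma~\ref{lem:kick}(a,b), the term containing $p$ is at least $p(0.28-O(p^{-1/2}))\ge p/4\ge16a$. The other terms total at least $-14a$.

Suppose that $k=2m$ and $j<k$. All steps from $j$ to $k-1$ are idle for $z_m$, and $\omega_k=0$. Consider a coordinate $z_{m'}$ of $w_b^\ki$ with $m'\in\{2b-1,2b\}$ and $m'<m$. Up to $O(ap^{-1/2})$, it contributes $0$ if $j\ge2m'+2$, and at least $0.28a$ if $j\le2m'$. If $j=2m'+1$, it contributes at least $-0.71a$. In that case $j\ge k-3$ and $\omega_j\mu_j/\mu_k\ge a$, for a total of at least $0.29a$. The index $m'=m-1$ always occurs and has $j\le2m'+1$. This proves the claim.
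\end{proof}

\subsection{Dynamics of the storage coordinates}

\begin{lemma}\label{lem:store}
For large $q_0$, then large $p$, then large $N$, the following hold for $e=e_{q,\ell}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Over the window $(q,\ell)$, the coordinate $e$ increases by at least $q^{15}/20$. Over any final segment of this window, its change is at least $-Cq^{14}$.
\item Suppose that $(q,\ell)$ is active at $b$. The sum of $|\ip e{u_i}|$ over the steps $\min(j,k)\le i<\max(j,k)$ outside the window $(q,\ell)$ is $O(t/q^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consecutive windows of the coordinate $e$ are $PN/q$ blocks apart. Over this time the scale grows by $\Lambda^{P/q}=\Lambda^{q^{15}}$. Since $\epsilon_1\ge q^{-1}4^{-q^{15}}$, for large $q_0$ we have
\begin{equation}\label{eq:old}
\sum_{i<4\ell P}\ip{g_i}e^2\le Cq^{18}\Lambda^{-2q^{15}}\mu_{4\ell P}^2\le\big(\epsilon_1\mu_{4\ell P}/P\big)^2.
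\end{equation}
Inside the window, the gradient has an $e$-component only in the slots, and that component comes from $c_b$ alone.

Let $s$ be a step of the window that comes after the first slot and is not in a slot of this window. By \eqref{eq:block}, each completed slot adds a multiple of $e$ to $G_se$. Thus $G_se=h^2e+r$, with $h\ge\epsilon_1\mu_{4\ell P}$ and $r=\sum_{i<4\ell P}\ip{g_i}eg_i$. By \eqref{eq:old}, $\norm{G_s^{-1/2}r}\le h/P$. As $\ip e{g_s}=0$, inequality \eqref{eq:eig1} with $A=G_s^{1/2}$ gives $|\ip e{u_s}|\le1/P$. These steps move $e$ by at most $4$ in total. The steps before the first slot and those in the last $q^{14}$ slots move it by at most $2q+4q^{14}$.

Now let block $b'$ be the $i$th slot, with $i\le R$. By \eqref{eq:slow} and Lemma~\ref{lem:kick}(c), we may choose the parameters so that, at its two odd steps $s$, the change of $e$ is within $0.01$ of $\pm\epsilon_i\ip e{A_s^{-1}e}$. The sign is $+$ at $s=4b'+1$ and $-$ at $s=4b'+3$. At $s=4b'+1$,
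\[
\ip e{A_s^2e}\le\epsilon_i^2\big(2+\tfrac4{15}+P^{-2}\big)\le2.3\,\epsilon_i^2,\qquad\text{so}\qquad\epsilon_i\ip e{A_s^{-1}e}\ge0.65.
\]
At $s=4b'+3$, \eqref{eq:block} gives $A_s^2\succeq4\epsilon_i^2ee^\top$, so $\epsilon_i\ip e{A_s^{-1}e}\le0.5$. Each even step moves $e$ by at most $0.01$. The slot therefore increases $e$ by at least $0.1$. Summing over the $R$ slots proves the first claim. An incomplete slot costs at most $4$, which proves the second.

(b) If $t\le4P$, then \eqref{eq:ridgee} holds at every step concerned, and Lemma~\ref{lem:kick}(c) gives $|\ip e{u_i}|\lesssim q^{-3}$.

Let $t>4P$. The windows of $e$ recur every $Q=4PN/q\ge32P$ steps, and those other than $(q,\ell)$ are at distance at least $Q/2$ from $k$. At most $2t/Q$ of them are met. They contribute at most $8Pt/Q=2tq/N\le2t/q^{15}$.

On the interval between two consecutive windows of $e$, apply Lemma~\ref{lem:l2}. If $\mu$ is the scale at the start of the interval, then $\alpha\lesssim q^{-6}/\mu$ by \eqref{eq:ridgee}. Also $\beta\lesssim q^9\mu$, because the gradient has no $e$-component after the first $3P$ blocks of the interval. So $\sum_i\ip e{u_i}^2\lesssim q^3$ on each such interval. At most $1+2t/Q\le t/P$ intervals are met. By Cauchy--Schwarz, they contribute $O(\sqrt{t\cdot q^3t/P})=O(tq^{-13/2})$.
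\end{proof}

\begin{lemma}[Intermediate lags]\label{lem:mid}
The quantity $T^\sto=\ip{w_b^\sto-(-1)^mc_b}{x_k-x_j}$ satisfies
\[
T^\sto\ge2^{-25}\min(t,N)\,\one_{\{k-j\ge16q_0^{16}\}}-Ct/q_0.
\]
\end{lemma}
\begin{proof}
The term containing $c_b$ is at most $t/q_0$ in absolute value. The active weights at level $q$ sum to $q$. By Lemma~\ref{lem:store}(b), the motion of the active coordinates outside their own windows contributes $O(\sum_qt/q^2)$.

An active window is met only if $j<k$ and $t>4P$, and it is then met in a final segment. By Lemma~\ref{lem:store}(a), the active windows of level $q$ contribute at least $-Cq^{15}\ge-Ct/q$. If $k-j\ge16P$, they lie entirely between $j$ and $k$ and contribute at least $P/20$. When $k-j\ge16q_0^{16}$, take the largest level with $16P\le t$. It has either $P=N$ or $2^{20}P>t$, so $P/20\ge2^{-25}\min(t,N)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:full}}\label{sec:end}

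Put $\lambda_k=\Lambda^{k/(4N)}=\exp(25k/N)$, so that $\mu_k\le\lambda_k\le2\mu_k$ for large $N$. Let $\phi=2^{-32}$ and define
\[
f_k=\phi N\lambda_k+\omega_k\mu_k.
\]
With $T^\dr=\ip{w_b^\dr}{x_k-x_j}$, we have
\begin{equation}\label{eq:gap}
B_{jk}/\mu_k=\phi N(\lambda_j-\lambda_k)/\mu_k+T^\dr+T^\ki+T^\sto.
\end{equation}
By \eqref{eq:drift} and the uniform continuity of $y$,
\[
T^\dr=\frac\theta2(k-j)\ip{\zeta(b/N)}V-2\theta N\Big\langle\zeta(b/N),\int_{j/(4N)}^{k/(4N)}(y+V)\Big\rangle+o(1)\,t.
\]
The function $y+V$ is bounded and periodic with mean zero, and $\inf\ip\zeta V>0$ by Lemma~\ref{lem:profile}. So there are $c_\zeta,C_\zeta>0$, depending only on $\zeta$, such that
\[
T^\dr\ge\begin{cases}c_\zeta\theta t-C_\zeta\theta\min(t,N)-o(1)\,t,&j<k,\\-C_\zeta\theta t-o(1)\,t,&j>k.\end{cases}
\]
Set $\theta=\phi/C_\zeta$ and $\varepsilon=\min(c_\zeta\theta/2,\phi)$. Choose $q_0$, then $p$, then a lower bound on $N$, so that the preceding lemmas hold and the error terms here and in Lemmas~\ref{lem:short} and~\ref{lem:mid} total at most $\varepsilon t$. These choices are absolute. Since $a/4=16q_0^{16}\le N$, Lemma~\ref{lem:short} covers the backward lags that Lemma~\ref{lem:mid} does not.

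If $j<k$, then $N(\lambda_k-\lambda_j)/\mu_k\le50\min(t,N)$, and \eqref{eq:gap} gives
\[
B_{jk}/\mu_k\ge(2^{-25}-51\phi)\min(t,N)+(c_\zeta\theta-\varepsilon)t\ge c_\zeta\theta t/2.
\]
If $j>k$, the first term of \eqref{eq:gap} is at least $25\phi t$ and the others total at least $-2\phi t$. Hence
\[
B_{jk}\ge\tfrac12\phi N(\lambda_j-\lambda_k)\ge\tfrac14\phi\,\lambda_j\min(t,N).
\]
This proves (E4). Condition (E2) holds by construction and Lemma~\ref{lem:drift}.

For (E1), take $e=(1,1)/\sqrt2$ in the drift plane. For large $N$ we have $\ip e{\xi_k}\asymp\norm{\xi_k}\asymp\sqrt N$ and $f_k\asymp N\lambda_k$.

For (E3), let $\bar t=\min(t,N)$. Since $\zeta$ is bounded and Lipschitz and $P=q^{16}\le N$,
\[
\norm{\xi_j-\xi_k}\lesssim p+\frac{\bar t}{\sqrt N}+\sum_qq\min(1,\bar t/q^{16})\lesssim p\sqrt{\bar t}.
\]
Moreover $|\mu_j-\mu_k|\sqrt N\lesssim\max(\mu_j,\mu_k)\,\bar t/\sqrt N$. Therefore $\norm{g_j-g_k}\lesssim p\max(\lambda_j,\lambda_k)\sqrt{\bar t}$. As $p$ is an absolute constant, (E1)--(E4) hold with an absolute constant $K$. \qed

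\end{document}
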